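\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\def\E{\mathrm{E}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\Prob{\mathrm{Prob}}

\title{Upper and lower bounds on the cost of reaching the exact global minimum by selection and crossover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work bounds the number of iterations that selection and crossover need to minimize a Gaussian polynomial of fixed order $K$ in $N$ binary variables. Isomura argued heuristically that $\lambda^N$ iterations, with $\lambda<2$, give an approximate global minimum. Here it is proved that an algorithm with a single surviving state finds the \emph{exact} global minimum, with an explicit base $\lambda<2$ for every mixture of orders up to $K$. For cost functions of order $3$, $4$ and $5$, the formula for $\log_2\lambda$ evaluates to at most $0.19$, $0.26$ and $0.33$. Isomura's formula gives $0.71$, $0.84$ and $0.91$, and the rigorous method of Le Gall and Tamaki gives $0.63$, $0.66$ and $0.69$. A lower bound is also proved for a class of schemes that allows arbitrary two-parent crossovers over any fixed number of generations. The bounds match as $K\to\infty$: the optimal base in this class is $2\exp(-(1+o(1))\log^2K/(4K))$.
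\end{abstract}

\section{Introduction}

Evolution searches a very large space by recombining genomes and letting the fitter ones reproduce. Genetic algorithms imitate these two operations \cite{Mitchell}. On rugged landscapes, however, it is rarely known how much time they save, or how much they could save at best.

Isomura \cite{Isomura} studied this question for polynomials on $\{-1,1\}^N$ with independent Gaussian coefficients. Theorem 4 of that work estimates the cost of finding an approximate global minimum as $3\lambda_0^N$, where
\begin{equation}\label{old}
\log_2\lambda_0=\big(2\eta+\sqrt{1-\eta}\big)^{-2}
\end{equation}
and $\eta=2^{-K}$ for a $K$-th order cost function. The saving $\log(2/\lambda_0)$ is thus of order $2^{-K}$. The derivation is heuristic. It treats the costs of distinct states as independent, and it draws $\lambda_0^N$ offspring from parents that have only about $2^{N/2}$ distinct ones.

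The same functions are known in physics as mixed $p$-spin glasses. For $K=2$, the minimum can be approximated in polynomial time \cite{Montanari,AMS,Chen,Herman}, whereas for even $K\ge4$ stable algorithms stop short of it \cite{HS}. For the exact minimum, Montanaro \cite{Montanaro} proved a cost of $2^{0.451N}$ when $K=2$. For general $K$, Le Gall and Tamaki \cite{LT}, building on the analysis of short-path quantum algorithms \cite{Dalzell}, select random states below a cost threshold and search a ball around each. A similar method saves a fraction of order $\log^2k/k$ of the exponent for random $k$-SAT \cite{LY}. Further quantum gains are known when the optimum is comparable to the total weight of the coefficients \cite{OC}, which is not the case here. Bases below $2$ were recently obtained for worst-case and semi-random constraint problems \cite{Alman,Semi}; we do not evaluate their constants. The subexponential bounds reported for Max-$k$-SAT \cite{Ring} are in terms of the number of constraints, which is of order $N^K$ here.

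This work proves two results. First, a selection and crossover algorithm finds the exact global minimum at an explicit cost (Theorem 3). For every order $K$, its exponent is strictly smaller than the one obtained from \cite{LT} with the Gaussian tail bound. For $2\le K\le5$ it is numerically less than half as large, and hence also below the exponent of the Grover-accelerated version of that method. Second, the saving $(1+o(1))\log^2K/(4K)$ attained by the algorithm cannot be improved within a broad class of selection and crossover schemes (Theorem 4).

\section{Methods}

\subsection{System and cost function}

Let $X=\{-1,1\}^N$ and fix $K$. The cost function is
\[
F(x)=\sum_{\alpha=1}^K\ \sum_{i_1<\dots<i_\alpha}a_{i_1\dots i_\alpha}x_{i_1}\cdots x_{i_\alpha},
\qquad a_{i_1\dots i_\alpha}\sim\mathcal N[0,\sigma_\alpha^2],
\]
with independent coefficients. Put $\xi_N(t)=\sum_\alpha\binom N\alpha\sigma_\alpha^2t^\alpha$. We assume that $\xi_N(1)=1$ and that $\xi_N$ converges to a polynomial $\xi(t)=\sum_\alpha\xi_\alpha t^\alpha$. The $K$-th order cost functions simulated in \cite{Isomura} have $\xi(t)=t^K$.

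We work with the \emph{fitness} $f=-F/\sqrt N$, extended to $\mathbb R^N$ by the same polynomial, and with $g=N\nabla f$. We write $\langle a,b\rangle=N^{-1}\sum_ia_ib_i$, and $\|\cdot\|$ for the associated norm on vectors and tensors. The symbols $a\cdot b$, $|a|$ and $|a|_1$ are not normalized. ``With high probability'' means with probability tending to one as $N\to\infty$.

The following standard facts are derived in Supplementary Methods S1. Uniformly over vectors with bounded entries,
\begin{equation}\label{cov}
N\E[f(a)f(b)]=\xi_N(\langle a,b\rangle)+O(1/N),\qquad
\E[g_i(a)g_{i'}(b)]=\xi'(\langle a,b\rangle)\mathbf 1_{i=i'}+o(1).
\end{equation}
The order-$\alpha$ part of $f(a)$ is a linear function $f_\alpha[a^{\otimes\alpha}]$, and every symmetric tensor $\tau$ satisfies
\begin{equation}\label{var}
N\Var f_\alpha[\tau]\le(\xi_\alpha+o(1))\|\tau\|^2 .
\end{equation}
Finally, with high probability, all $a,b\in[-1,1]^N$ satisfy
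\begin{equation}\label{lip}
|f(a)|\le\sqrt2,\qquad \|g(a)\|\le C_K,\qquad \|g(a)-g(b)\|\le C_K\|a-b\| .
\end{equation}

\subsection{Approximate global minimum and the algorithm}

A state with $f(x)\ge\ell$ is an \emph{approximate global minimum of level $\ell$}. The maximum of $f$ on $X$ converges in probability to a constant $\ell_*\in(0,\sqrt{2\log2}]$, given by the Parisi formula \cite{AC}. For $0<\ell\le\sqrt{2\log 2}$, set $\kappa=\sqrt{2\log2-\ell^2}$. We also use
\[
I(r)=\tfrac{1+r}2\log(1+r)+\tfrac{1-r}2\log(1-r),\qquad h(r)=\log2-I(r).
\]

A run of the algorithm starts from a uniformly random state $y$ and repeats two operations $M$ times.
\begin{itemize}
\item \emph{Crossover.} Draw a uniformly random mate in $X$ and a uniform number $p\in[0,1]$. Each element of the offspring $z$ is taken independently from the mate with probability $p$, and from $y$ otherwise.
\item \emph{Selection.} Replace $y$ by $z$ with probability $\min\{1,w(z)/w(y)\}$, where
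\[
w(y)=\exp\big(\tfrac12\min\{F(y)^2,2N\}\big).
\]
\end{itemize}
The algorithm makes $N$ independent runs and returns the best state seen. It uses only values of $F$, does not know $\xi$ or $\ell_*$, and stores a constant number of states. Each iteration takes polynomial time. Crossover with a random mate, which amounts to a mutation, is due to Jones \cite{Jones}. The weight $w$ is the multicanonical weight of Berg and Neuhaus \cite{BN} for a Gaussian histogram.

The probability $Q(y,z)$ of producing $z$ from $y$ is $2\int_0^{1/2}s^d(1-s)^{N-d}ds$, where $d$ is their Hamming distance. Restricting the integral to $[\theta/2,\theta]$ gives
\begin{equation}\label{Q}
Q(y,z)\ge\theta(\theta/2)^{\theta N}(1-\theta)^N\qquad\text{if }d\le\theta N,\ \theta\le\tfrac12 .
\end{equation}
A run is a Markov chain whose kernel $P$ is reversible with respect to $\pi\propto w$. Since $F(y)$ is a unit Gaussian, $\E w(y)\le3\sqrt N$. By Markov's inequality, $\sum_yw(y)\le N2^N$ with high probability, and then
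\begin{equation}\label{cond}
\pi(y)P(y,z)\ge \frac{Q(y,z)\min\{w(y),w(z)\}}{N2^N}\qquad(y\ne z).
\end{equation}

\subsection{Computational cost of reaching a given state}

The time to reach a state $x$ can be bounded by exhibiting a random path to $x$. The path is used only in the analysis, so it may depend on both $x$ and $F$. The argument is a form of Thomson's principle for electrical networks \cite{LP}.

Let $Y_0,\dots,Y_T=x$ be random states, and let $\mathcal G$ be an event such that
\begin{equation}\label{flow}
\Prob[\mathcal G,\ Y_t=y,\ Y_{t+1}=z]\le R\,\pi(y)P(y,z)\qquad\text{for all }t\text{ and }y\ne z .
\end{equation}
Let $\tau_x$ be the hitting time of $x$ for the chain, and put $\phi(y)=\E_y(1+1/M)^{-\tau_x}$. Then $\phi(x)=1$, and $\phi-P\phi=-\phi/M$ away from $x$. By reversibility,
\[
\sum_{y,z}\pi(y)P(y,z)(\phi(y)-\phi(z))^2=2\sum_y\pi(y)(\phi-1)(\phi-P\phi)(y)
=\frac2M\sum_y\pi(y)\phi(y)(1-\phi(y))\le\frac1{2M}.
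\]
By \eqref{flow} and the Cauchy--Schwarz inequality, $\E[\mathbf 1_{\mathcal G}|\phi(Y_{t+1})-\phi(Y_t)|]\le\sqrt{R/2M}$. Summing over $t$ gives $1-\E\phi(Y_0)\le\Prob[\mathcal G^c]+T\sqrt{R/2M}$. Moreover, $1-(1+1/M)^{-\tau_x}\ge1/2$ when $\tau_x\ge M$. This proves the following.

\paragraph{Theorem 1: iterations needed to reach a state.}
\emph{Under \eqref{flow}, the chain started from the distribution of $Y_0$ misses $x$ during $M$ iterations with probability at most $2\Prob[\mathcal G^c]+T\sqrt{2R/M}$.}

\section{Theory on the cost of selection and crossover}

\subsection{Distribution of paths to a favorable state}

A good path takes small steps, and at each time it is spread over many fit states. The simplest choice flips the elements of $x$ independently. The fitness of such a noisy copy is also the starting point of \cite{Dalzell,LT}. We improve on it by preferring the flips that cost the least.

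A \emph{profile} is a continuous function $u:[0,1]^2\to[-1,1]$ such that $u(\rho,\cdot)$ is nondecreasing, $\int_0^1u(\rho,t)dt=\rho$ and $u(0,\cdot)=0$. The flat profile $u(\rho,t)=\rho$ corresponds to independent flips. Let $Z$ be a unit Gaussian with distribution function $\Phi$, and put $U_\rho=u(\rho,\Phi(Z))$. Define
\begin{equation}\label{level}
\ell_\rho=\ell\,\xi(\rho)+\E[ZU_\rho]\int_0^1\!\sqrt{\xi'\big(\rho^2+t(1-\rho^2)\big)}\,dt-\kappa s_\rho,
\qquad s_\rho^2=\xi(\E U_\rho^2)-\xi(\rho)^2 .
\end{equation}
We will show that the path has fitness at least about $\ell_\rho$ when its overlap with $x$ is $\rho$. The first term is inherited from $x$, and the second is gained by choosing the flips. The third pays for treating all states of level $\ell$ at once.

\paragraph{Construction.}
Fix $\varepsilon,\theta>0$ and an integer $J\ge4K^2/\varepsilon^2$. The function $y\mapsto f(x_1y_1,\dots,x_Ny_N)$ has the same distribution as $f$, and it satisfies \eqref{lip} whenever $f$ does. We therefore describe the construction for $x=\mathbf 1$.

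Divide the indices into blocks $B_1,\dots,B_J$ of size $N/J+O(1)$. For a block of size $n$, form the vector whose $i$-th entry is the average of $u(\rho,\cdot)$ over $[(i-1)/n,i/n]$. Let $\mathcal P$ be the convex hull of its permutations. Put $V=\Var\, U_\rho$. By Jensen's inequality, every $\mu\in\mathcal P$ satisfies
\begin{equation}\label{perm}
\frac1n\sum_i\mu_i=\rho,\qquad\frac1n\sum_i(\mu_i-\rho)^2\le V,\qquad\frac1n\sum_iI(\mu_i)\le\E I(U_\rho).
\end{equation}
Let $\omega_1,\dots,\omega_N$ be independent and uniform on $[-1,1]$. Start from $m^0=\rho\mathbf 1$, and for $j=1,\dots,J$ do the following.
\begin{enumerate}
\item Restrict $g(m^{j-1})$ to $B_j$ and subtract its mean over $B_j$. Call the result $G^j$.
\item Let $\mu$ maximize $G^j\cdot\mu-\varepsilon|\mu|^2$ over $\mathcal P$. This is the projection of $G^j/2\varepsilon$ onto $\mathcal P$, the regularized ranking of \cite{Blondel}.
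\item Obtain $m^j$ from $m^{j-1}$ by setting each element $i\in B_j$ to $1$ if $\omega_i\le\mu_i$, and to $-1$ otherwise.
\end{enumerate}
Put $Y(\rho)=m^J$, using the same $\omega$ for every $\rho$. Then $Y(0)$ is uniform and $Y(1)=x$. Estimates of probabilities over $\omega$ below are uniform in $x$ and in functions $F$ satisfying \eqref{lip}.

\paragraph{Spread.}
Given $F$, let $\nu_\rho$ be the distribution of $Y=Y(\rho)$. Then $\log(2^N\nu_\rho(Y))=\sum_i\log(1+\mu_iY_i)$. Given the earlier elements, the $i$-th term has mean $I(\mu_i)$ and bounded variance. By \eqref{perm} and Chebyshev's inequality, with probability $1-o(1)$ over $\omega$,
\begin{equation}\label{spread}
2^N\nu_\rho(Y(\rho))\le\exp\big(N(\E I(U_\rho)+\varepsilon)\big).
\end{equation}

\paragraph{Small steps.}
Suppose that $|u(\rho,\cdot)-u(\rho',\cdot)|\le\zeta$, where $\zeta>0$. The two polytopes of a block are then within Hausdorff distance $\zeta\sqrt n$. If $b,b'$ are the projections of one point $a$ onto them, adding their variational inequalities gives
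\[
|b-b'|^2\le(|a-b|+|a-b'|)\,\zeta\sqrt n .
\]
Also, projection onto a fixed convex set is $1$-Lipschitz. Let $d_j=|m^j-m'^j|_1/N$. By \eqref{lip}, the vectors chosen at stage $j$ satisfy $|\mu-\mu'|_1/N\le C(\sqrt{d_{j-1}}+\sqrt\zeta)$, where $C$ depends on $K$ and $\varepsilon$. The conditional mean of $|Y_i-Y_i'|$ is $|\mu_i-\mu_i'|$. Thus, with probability $1-o(1)$,
\[
d_0\le\zeta,\qquad d_j\le d_{j-1}+C\big(\sqrt{d_{j-1}}+\sqrt\zeta\big)+\zeta\quad(1\le j\le J).
\]
Since $J$ is fixed, $d_J\le\theta$ for small $\zeta$. Hence there is $T$, independent of $N$, such that with probability $1-o(1)$ all consecutive states $Y_t=Y(t/T)$ differ in at most $\theta N$ elements.

\paragraph{Fitness: linearization.}
Fix $\rho=t/T$. Put $v^j=m^j-m^{j-1}$ and $q_j=\rho^2+(1-\rho^2)j/J$, and define $r$ by
\[
f(m^J)=f(m^0)+\sum_j\langle g(m^{j-1}),v^j\rangle+r .
\]
For a fixed value $y$ of $m^J$, all the vectors $m^j$ are fixed, so $r$ is a centered Gaussian. Suppose that each block mean of $y$ is within $N^{-1/4}$ of $\rho$. Then $m^0,v^1,\dots,v^J$ are orthogonal up to $o(1)$. The order-$\alpha$ tensor of $r$ is the sum of those tensor products of these vectors in which the $v^j$ of largest index occurs at least twice. By \eqref{var},
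\[
N\Var\, r\le\sum_j\big[\xi(q_j)-\xi(q_{j-1})-\xi'(q_{j-1})(q_j-q_{j-1})\big]+o(1)\le K^2/J+o(1).
\]
A union bound over at most $4^N$ pairs $(x,y)$ shows that, with high probability, $|r|\le2K/\sqrt J\le\varepsilon$ for all such pairs.

The state $Y(\rho)$ has the required block means with probability $1-o(1)$. Given $F$ and the earlier stages, $\langle g(m^{j-1}),v^j\rangle$ has mean $G^j\cdot\mu/N$ and variance $O(1/N)$. Moreover, $G^j\cdot\mu\ge\psi(G^j)-\varepsilon n$, where $\psi(G)=\max_{\mu'\in\mathcal P}G\cdot\mu'$. Therefore, with probability $1-o(1)$ over $\omega$,
\begin{equation}\label{score}
f(Y(\rho))\ge S-3\varepsilon,\qquad S=f(\rho\mathbf 1)+\frac1N\sum_j\psi(G^j).
\end{equation}

\paragraph{Fitness: all targets at once.}
The states of level $\ell$ depend on $F$, so we need a tail bound for $S$ that survives a union bound over $X$. Following an idea of Subag \cite{Subag}, we sharpen concentration by averaging over copies. Run $k=\lceil2K/\varepsilon^2\rceil$ copies of the construction with the same $F$ and independent $\omega$, indexed by $a$. Let $\bar S$ be the average of their scores.

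Let $O_j$ be the event that $|\langle m^{j,a},m^{j,b}\rangle|\le\rho^2+Vj/J+N^{-1/4}$ for all $a\ne b$. By \eqref{perm}, $|\mu^a\cdot\mu^b|\le n(\rho^2+V)$ in each block. Hence $O=\bigcap_jO_j$ has probability $1-o(1)$ over $\omega$, uniformly over all $F$.

Now let $F$ be random as well. First reveal $f(\mathbf 1)$ and $f(\rho\mathbf 1)$. The latter equals $\xi_N(\rho)f(\mathbf 1)$ plus an independent centered Gaussian of variance
\begin{equation}\label{first}
\big(\xi(\rho^2)-\xi(\rho)^2+o(1)\big)/N .
\end{equation}
Then reveal, stage by stage, the vectors $G^{j,a}$ and the values of $\omega$ on $B_j$.

Before stage $j$, the coefficients are Gaussians conditioned on the linear functionals already revealed. All these functionals are invariant under permutations of $B_j$, because all vectors $m$ used so far are constant on $B_j$. Each of them therefore has the same covariance with $g_i(m^{j-1,a})$ for every $i\in B_j$, and so is uncorrelated with $G^{j,a}$. By the same symmetry and \eqref{cov}, the vectors $G^{j,a}$ are conditionally centered Gaussians with
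\[
\Cov(G^{j,a},G^{j,b})=c_{ab}\Pi,\qquad c_{ab}=\xi'(\langle m^{j-1,a},m^{j-1,b}\rangle)+o(1),
\]
where $\Pi$ is the projection that subtracts the mean.

The maximum defining $\psi$ pairs the entries in increasing order. Since empirical Gaussian quantiles converge to $\Phi^{-1}$ in $L^1$, the conditional mean of $\psi(G^{j,a})$ is $n(\sqrt{\xi'(q_{j-1})}\,\E[ZU_\rho]+o(1))$. Divided by $N$ and summed over $j$, these means are at least the second term of \eqref{level} minus $\varepsilon+o(1)$, because the Riemann sum has error at most $\sqrt K/J\le\varepsilon$.

Next, $(kN)^{-1}\sum_a\psi(G^{j,a})$ is a maximum of jointly Gaussian variables. On $O_{j-1}$, each has conditional variance
\[
\frac1{k^2N^2}\sum_{a,b}c_{ab}\,\Pi\mu^a\cdot\Pi\mu^b\le\frac V{NJ}\Big(\xi'\big(\rho^2+V\tfrac{j-1}J\big)+\frac Kk+o(1)\Big).
\]
A maximum of Gaussians with variances at most $\sigma^2$ is sub-Gaussian about its mean with variance proxy $\sigma^2$ \cite{BLM}. Since $\xi'$ is nondecreasing, these proxies and \eqref{first} sum to at most $(s_\rho^2+K/k+o(1))/N$. Multiplying the conditional moment generating functions and applying Chernoff's bound gives
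\[
\Prob\big[f(\mathbf 1)\ge\ell,\ \bar S<\ell_\rho-2\varepsilon,\ O\big]
\le\exp\Big(-\frac{N\ell^2}2-\frac{N(\kappa s_\rho+\varepsilon)^2}{2(s_\rho^2+K/k)}+o(N)\Big)\le2^{-N}e^{-cN}
\]
for some $c>0$. The last step uses $\varepsilon^2>\kappa^2K/k$ and $\ell^2+\kappa^2=2\log2$.

Put $\gamma=1/(20(T+1))$. Call $x$ \emph{bad} if $f(x)\ge\ell$ and $\Prob_\omega[S<\ell_\rho-2\varepsilon]>\gamma$. If $x$ is bad, the event in the last display has probability at least $\gamma^k-o(1)$ over $\omega$. Thus each $x$ is bad with probability $O(2^{-N}e^{-cN})$. With high probability, no state is bad for any of the $T+1$ values of $\rho$. Together with \eqref{spread}, \eqref{score} and the bound on the steps, this proves the following.

\paragraph{Theorem 2: distribution of paths.}
\emph{Fix a profile, a level $\ell$ and $\varepsilon,\theta>0$. There is $T$ such that, with high probability, every $x$ with $f(x)\ge\ell$ has a random path $Y_0,\dots,Y_T=x$, with $Y_0$ uniform, that satisfies the following with probability at least $0.9$. For every $\rho=t/T$, the bound \eqref{spread} holds and $f(Y_t)\ge\ell_\rho-5\varepsilon$, and consecutive states differ in at most $\theta N$ elements.}

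\subsection{Computational cost for the exact global minimum}

Define
\begin{equation}\label{lambda}
\log\lambda(\ell,u)=\max_{0\le\rho\le1}\Big\{\E I(U_\rho)-\tfrac12\max\{\ell_\rho,0\}^2\Big\}.
\end{equation}
Choose $\theta$ so small that the bound \eqref{Q} exceeds $e^{-\varepsilon N}$ for large $N$, and that $2C_K\sqrt\theta\le\varepsilon$. Let $\mathcal G$ be the event in Theorem 2, and let $\rho=t/T$. Suppose that the left side of \eqref{flow} is nonzero. It is then at most
\[
\nu_\rho(y)\le2^{-N}\exp\big(N(\E I(U_\rho)+\varepsilon)\big).
\]
Also, $f(y)$ and $f(z)$ are at least $\ell_\rho-6\varepsilon$, so \eqref{cond} gives
\[
\pi(y)P(y,z)\ge2^{-N}\exp\big(N(\tfrac12\max\{\ell_\rho,0\}^2-O(\varepsilon))\big).
\]
Hence \eqref{flow} holds with $R=\lambda(\ell,u)^Ne^{O(\varepsilon)N}$, where the implied constant depends only on $K$.

If $M/R\to\infty$, Theorem 1 shows that one run misses $x$ with probability at most $0.2+o(1)\le1/4$. The probability that some state of level $\ell$ is missed by all $N$ runs is then at most $2^N4^{-N}$. When $\ell<\ell_*$, these states include the exact global minimum with high probability. Since $\varepsilon$ is arbitrary and $\lambda(\ell,u)$ is continuous in $\ell$, we arrive at the main theorem.

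\paragraph{Theorem 3: computational cost for the exact global minimum.}
\emph{Let $u$ be any profile and let $0<\ell\le\sqrt{2\log2}$. If $\lambda>\lambda(\ell,u)$ and $M=\lceil\lambda^N\rceil$, then with high probability the algorithm visits every approximate global minimum of level $\ell$. If $\lambda>\lambda(\ell_*,u)$, then with high probability it returns the exact global minimum.}

\medskip
The flat profile already gives $\lambda(\ell,u)<2$ for every $\xi$, because $I(\rho)<\log2$ for $\rho<1$ and $\ell_1=\ell>0$. For $\xi(t)=t^K$ it has $s_\rho=0$, and
\begin{equation}\label{flat}
\log\frac2{\lambda(\ell_*,u)}=\min_\rho\big\{h(\rho)+\tfrac12\ell_*^2\rho^{2K}\big\}.
\end{equation}
An optimization of this kind over intermediate levels also governs average-case subgraph search \cite{Amano}. In comparison, the correlated-pair analysis of \cite{LT}, with the Gaussian tail bound for its threshold set, gives the saving
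\begin{equation}\label{LT}
\max_\rho\min\big\{h(\rho),\ \tfrac12\ell_*^2\rho^{2K}\big\}.
\end{equation}
The first function strictly decreases to zero and the second strictly increases from zero. Hence \eqref{LT} is their value where they cross, and their sum exceeds this value everywhere. Thus \eqref{flat} is strictly larger than \eqref{LT} for every $K$.

For large $K$, we have $\ell_*>\ell^\circ\equiv\sqrt{2\log2}-1/K$ (Supplementary Methods S3). At $\rho=1-(1-\varepsilon)\log K/(2K)$, the first function is $(1-\varepsilon+o(1))\log^2K/(4K)$ and the second is of order $K^{\varepsilon-1}$. Both \eqref{flat} and \eqref{LT} are therefore at least $(1-o(1))\log^2K/(4K)$. We next show that this leading term is the best possible.

\subsection{Lower bound for general selection and crossover schemes}

A lower bound on evaluations must restrict the algorithm, because $O(N^K)$ values determine $F$. We use the restriction that reproduction depends on the costs within a family.

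A \emph{scheme with record length $D$} creates individuals one after another. Each carries a \emph{record}, which is a list of at most $D$ states. Initially there is only a blank individual, whose record is empty. A birth takes two earlier individuals, possibly equal or blank, with records $R_1,R_2$, and evaluates a state $z$. The record of the newborn is a sublist of $(R_1,R_2,z)$ containing $z$. The scheme has \emph{cost at most $M$} if there are nonnegative functions $W=W_{R_1,R_2,z}$ of the costs of the states in $R_1,R_2$ such that:
\begin{enumerate}
\item[(i)] given $F$, the expected number of births with data $(R_1,R_2,z)$ is at most $W$;
\item[(ii)] $W(b)\le e^{N|b-b'|_1}W(b')$ for all cost vectors $b,b'$;
\item[(iii)] $\sum_{R_1,R_2,z}\E W\le M$.
\end{enumerate}

For example, take a fixed family tree of any size with a bounded number of generations. At each node, an arbitrary randomized rule reads the states and costs of all ancestors, decides whether the birth takes place, and chooses $z$. Each cost is read with an independent error of density proportional to $e^{-N|t|}$, which is of size $1/N$. With pedigrees as records, the expectation in (i) is itself a function satisfying (ii), and the sum in (iii) is the expected number of evaluations. This covers arbitrary crossovers and mate choice. It includes the algorithms of \cite{Isomura,LT} with selection by a threshold.

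The algorithm of Section 2.2 is also a scheme, with $D=1$ and $R_2$ empty. The measure $2^{-N}w$ is invariant and dominates the initial distribution. We may therefore take $W=NM2^{-N}w(y)Q(y,z)$, and the cost is at most $3N^{3/2}M$.

Now let $\xi(t)=t^K$. Fix $\varepsilon>0$, take $K$ large, and put $L=(1+\varepsilon/2)\log K$ and $\delta=L/K$.

\paragraph{Closeness.}
A nonempty list $R$ divides the indices into cells according to the pattern $(y_i)_{y\in R}$. Let $P_R$ average a vector over each cell, and let $P_\emptyset=0$. Say that $R$ is \emph{close} to $x$ if $\|P_Rx\|^2\ge1-\delta$. Enlarging a list preserves closeness, and a list containing $x$ is close to $x$. If the scheme evaluates $x$, consider the first individual whose record is close to $x$. At its birth,
\begin{equation}\label{cross}
(R_1,R_2,z)\text{ is close to }x,\text{ but neither }R_1\text{ nor }R_2\text{ is.}
\end{equation}

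A list $(R_1,R_2,z)$ has at most $2^{2D+1}$ cells, of sizes $Np_c$. At most $\exp(N\sum_cp_ch(r_c))$ states have prescribed cell means $r_c$. The function $I(r)=\sum_{n\ge1}r^{2n}/(2n(2n-1))$ is convex and increasing in $r^2$. By Jensen's inequality, the number of states to which the list is close is at most
\begin{equation}\label{count}
\exp\big(Nh(\sqrt{1-\delta})+o(N)\big).
\end{equation}

\paragraph{A part of $f(x)$ that neither parent can see.}
Consider the convex set
\[
\mathcal V_x=\{v:\ 0\le x_iv_i\le2\text{ for all }i,\ \ \langle v,x\rangle=\delta,\ \ \|v\|^2\le\delta\}.
\]
Under \eqref{cross}, the vector $v_j=\delta(x-P_{R_j}x)/\|x-P_{R_j}x\|^2$ lies in $\mathcal V_x$ and is orthogonal to every state of $R_j$. Define
\[
r_x(v_1,v_2)=f(x-v_1)+\int_0^1\big\langle g\big(x-(1-s)v_1-sv_2\big),v_1\big\rangle ds,\qquad\Lambda=f(x)-r_x(v_1,v_2).
\]
Thus $\Lambda$ is the error at $x$ of Kergin interpolation \cite{Kergin} from $x-v_1$ and $x-v_2$. For a state $y$, put $a=\langle x,y\rangle$ and $b_j=\langle v_j,y\rangle$. By \eqref{cov},
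\[
N\Cov(\Lambda,f(y))=\xi_N(a)-\xi_N(a-b_1)-b_1\int_0^1\xi_N'\big(a-(1-s)b_1-sb_2\big)ds+O(1/N).
\]
The main term vanishes if $b_1=0$ or $b_2=0$. It therefore vanishes for every state in either record.

Supplementary Methods S2 proves that $1/2\le N\Var\Lambda\le1+1/K$, and that with high probability
\begin{equation}\label{rem}
r_x(v_1,v_2)\le1/K\qquad\text{for all }x\text{ with }f(x)\ge\ell^\circ\text{ and all }v_1,v_2\in\mathcal V_x .
\end{equation}
On the events \eqref{lip} and \eqref{rem}, the inequality $f(x)\ge\ell^\circ$ thus implies that $\Lambda$ lies in $\mathcal J=[\ell^\circ-1/K,\ C_K']$, for a constant $C'_K$.

\paragraph{Counting births.}
Fix $(R_1,R_2,z)$ and $x$ satisfying \eqref{cross}. Write the vector of costs in $R_1,R_2$ as $F'+\beta\Lambda$, where $F'$ is independent of $\Lambda$. The covariance bound gives $|\beta|_1=O(N^{-1/2})$. By (ii), $W$ and $W(F')$ agree within a factor $e^{O(\sqrt N)}$ on the event $|\Lambda|\le C_K'$, whose probability tends to one. Using this in both directions,
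\[
\E[W\mathbf 1_{\Lambda\in\mathcal J}]\le e^{O(\sqrt N)}\,\E[W(F')]\,\Prob[\Lambda\in\mathcal J]\le e^{O(\sqrt N)}\,\E[W]\,2^{-N}e^{4N/K}.
\]
The last factor comes from the Gaussian tail bound. Sum over $x$ using \eqref{count}, and over births using (i) and (iii). The scheme evaluates a state of level $\ell^\circ$ with probability at most
\[
o(1)+M2^{-N}\exp\big(N(h(\sqrt{1-\delta})+4/K)+o(N)\big).
\]
As $K\to\infty$, $h(\sqrt{1-\delta})+4/K$ is asymptotic to $(1+\varepsilon/2)\log^2K/(4K)$. Combining this with Section 3.2 gives the last theorem.

\paragraph{Theorem 4: optimal base for selection and crossover.}
\emph{For every $\varepsilon>0$ there is $K_0$ such that the following holds for $\xi(t)=t^K$, every $K\ge K_0$ and every fixed $D$. With high probability, a scheme with record length $D$ and cost at most
\[
2^N\exp\Big(-(1+\varepsilon)\frac{\log^2K}{4K}N\Big)
\]
evaluates no approximate global minimum of level $\sqrt{2\log2}-1/K$. Consequently, the infimum $\lambda_K$ of the bases with which such schemes find the exact global minimum with high probability satisfies
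\[
\lambda_K=2\exp\Big(-(1+o(1))\frac{\log^2K}{4K}\Big)\qquad(K\to\infty),
\]
and the algorithm of Section 2.2 attains this rate.}

\section{Numerical evaluation and results}

We evaluate \eqref{lambda} for $\xi(t)=t^K$ with the quadratic profile
\[
u(\rho,t)=\rho+b\,\big(1-3(1-t)^2\big),\qquad b=\min\{\rho/2,\,1-\rho\}.
\]
It has $\E[ZU_\rho]=3b/(2\sqrt\pi)$ and $\E U_\rho^2=\rho^2+4b^2/5$. The values of $\ell_*$ are published numerical solutions of the Parisi formula \cite{MH}. The entries of Table 1 are therefore ordinary numerical evaluations of the formulas, without certified error bounds. No proof depends on them.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Order $K$ & 2 & 3 & 4 & 5\\
$\ell_*$ & 1.079 & 1.150 & 1.167 & 1.173\\
\midrule
Isomura \eqref{old}, heuristic and approximate & 0.54 & 0.71 & 0.84 & 0.91\\
Branch and bound \cite{Montanaro} & 0.45 & -- & -- & --\\
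Le Gall and Tamaki \eqref{LT} & 0.59 & 0.63 & 0.66 & 0.69\\
Better of these two, with quantum acceleration & 0.23 & 0.31 & 0.33 & 0.35\\
\midrule
Theorem 3, flat profile & 0.20 & 0.29 & 0.37 & 0.43\\
Theorem 3, quadratic profile & \textbf{0.17} & \textbf{0.19} & \textbf{0.26} & \textbf{0.33}\\
\bottomrule
\end{tabular}
\caption{Exponents $\log_2\lambda$. The last two rows are rounded upward.}
\end{table}

For $K=3,4,5$, the maximum in \eqref{lambda} occurs near $\rho=0.67,\,0.72,\,0.76$. There, $\E I(U_\rho)\approx0.329,\,0.358,\,0.385$ and $\ell_\rho\approx0.630,\,0.599,\,0.569$. For $K=2$ it occurs at $\rho=1$. For the third-order cost function, the base falls from $1.64$ in \eqref{old} and $1.54$ in \eqref{LT} to $1.14$.

\section{Discussion and conclusion}

A search that selects once must pay for both finding a favorable region and exploring it, so it saves only the smaller of the two terms in \eqref{LT}. Repeated selection with small steps saves their sum \eqref{flat}. Selection also favors the fitter routes to the minimum, and the profile in \eqref{lambda} captures part of this further gain. Theorem 4 shows that, for large $K$, crossover between two selected parents adds nothing to the leading term.

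Three limits should be noted. The order $K$ is fixed as $N$ grows. The lower bound concerns the schemes of Section 3.3, and not all algorithms. The two bounds match only as $K\to\infty$, and we do not claim that \eqref{lambda} is optimal for a given $K$.

In conclusion, selection and crossover provably find the exact global minimum at the cost \eqref{lambda}. The largest saving available to these schemes is asymptotic to $\log^2K/(4K)$, far more than the saving of order $2^{-K}$ in \eqref{old}.

\section*{Supplementary Methods}

\subsection*{S1. Derivation of \eqref{cov}--\eqref{lip}}

The order-$\alpha$ part of $N\E[f(a)f(b)]$ is $\binom N\alpha\sigma_\alpha^2$ times the average of $\prod_ja_{i_j}b_{i_j}$ over distinct indices. Allowing repeated indices changes this average by $O(1/N)$ and turns it into $\langle a,b\rangle^\alpha$. The same count applies to $g$. The monomials containing one given index contribute $\xi'+o(1)$, and those containing two given indices contribute $O(1/N)$. The first formula in \eqref{cov} may be differentiated in a direction with bounded entries, since such a derivative is a fixed linear combination of $K+1$ values along a line.

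For a symmetric tensor,
\[
N\Var f_\alpha[\tau]=\sigma_\alpha^2\sum_{i_1<\dots<i_\alpha}\tau_{i_1\dots i_\alpha}^2\le\sigma_\alpha^2\frac{N^\alpha}{\alpha!}\|\tau\|^2,
\]
which is \eqref{var}.

The bound $|f|\le\sqrt2$ fails on $X$ with probability at most $2^{N+1}e^{-N}$, and it extends to $[-1,1]^N$ by multilinearity. By \eqref{var}, the symmetric $\alpha$-linear form of $f_\alpha$ has variance $O(1/N)$ at unit vectors. Its norm is at most twice its maximum over a $1/(2\alpha)$-net of the unit sphere, which has $e^{O(N)}$ points. These norms are therefore bounded with high probability, which gives the rest of \eqref{lip}.

\subsection*{S2. Derivation of \eqref{rem}}

Here $C$ denotes absolute constants, and $N$ is large for the given $K$. Let $m=x-v$ with $v\in\mathcal V_x$, so that $(1-\delta)^2\le\|m\|^2\le1-\delta$. Put $|d|_m=\sqrt K\|d\|+K|\langle m,d\rangle|$. Split each direction into its parts parallel and orthogonal to $m$. In a derivative of $m\mapsto m^{\otimes K}$, a parallel direction contributes a factor of order $K$, and an orthogonal one a factor of order $\sqrt K$. Hence
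\[
\|m^{\otimes K}\|\le e^{-L/2},\quad\|\partial_d\,m^{\otimes K}\|\le Ce^{-L/2}|d|_m,\quad\|\partial_d\partial_{d'}m^{\otimes K}\|\le Ce^{-L/2}|d|_m|d'|_m .
\]
For $v_1\in\mathcal V_x$ we have $0\le\langle v,v_1\rangle\le\delta$, so $|v_1|_m\le2L$. A difference $d$ of two elements of $\mathcal V_x$ is orthogonal to $x$, so $|d|_m\le2\sqrt{KL}\|d\|$.

It follows that the order-$K$ tensor of $r_x(v_1,v_2)$ has norm at most $CLe^{-L/2}$, and that it is Lipschitz on the convex set $\mathcal V_x^2$ with constant $CL^{3/2}\sqrt Ke^{-L/2}$. The lower orders have vanishing weights in \eqref{var}. Therefore, with $\sigma=CLe^{-L/2}$,
\[
N\Var\, r_x\le\sigma^2,\qquad N\Var\big(r_x(v_1,v_2)-r_x(v_1',v_2')\big)\le KL\sigma^2\big(\|v_1-v_1'\|^2+\|v_2-v_2'\|^2\big).
\]
Write $r_x=\chi f(x)+\tilde r_x$, where the process $\tilde r_x$ is independent of $f(x)$. It obeys the same two bounds. By \eqref{cov},
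\[
\chi=(1-\delta)^K+L(1-\delta)^{K-1}+o(1),\qquad\text{so}\quad0\le\chi\le CLe^{-L}.
\]
In particular, $|N\Var\Lambda-1|\le2\chi+\sigma^2\le1/K$ for large $K$.

Let $\Gamma$ be a standard Gaussian vector and let $t=\sqrt{2\log K}$. For $v\in\mathcal V_x$,
\[
\langle\Gamma,v\rangle\le t\delta+\frac2N\sum_i\max\{x_i\Gamma_i-t,0\},
\]
so $\E\sup_v\langle\Gamma,v\rangle\le CL^{3/2}/K$. By the Sudakov--Fernique inequality, a centered Gaussian process with smaller increment variances has a smaller expected supremum. Thus $\E\sup\tilde r_x\le CL^2\sigma/\sqrt K$. By Gaussian concentration, the supremum exceeds its mean by $2\sigma/\sqrt K$ with probability at most $e^{-2N/K}$.

This event is independent of $f(x)$, and $2^N\Prob[f(x)\ge\ell^\circ]\le e^{1.2N/K}$. With high probability, every state of level $\ell^\circ$ therefore satisfies
\[
\sup r_x\le CLe^{-L}+CL^3e^{-L/2}/\sqrt K\le CL^3K^{-1-\varepsilon/4}.
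\]
This is at most $1/K$ for large $K$, which proves \eqref{rem}.

\subsection*{S3. Derivation of $\ell_*>\sqrt{2\log2}-1/K$ for large $K$}

We recall the second moment argument of \cite{Talagrand} for $\xi(t)=t^K$. Let $\ell^2=\inf_{0<r\le1}(1+r^{-K})I(r)$, and let $\mathcal Z$ count the states of level $\ell$. At most $4^Ne^{-NI(r)}$ pairs have overlap $r$. Both members of such a pair have level $\ell$ with probability at most $\exp(-N\ell^2/(1+|r|^K)+o(N))$. Hence $\E\mathcal Z^2\le e^{o(N)}(\E\mathcal Z)^2$, and $\Prob[\mathcal Z>0]\ge e^{-o(N)}$. Gaussian concentration of $\max f$ then gives $\ell_*\ge\ell$.

It remains to bound the infimum. Put $r=1-t$. If $t\ge2/K$, then $r^{-K}I(r)\ge r^{2-K}/2\ge2\log2$ for large $K$. If $t<2/K$, then $r^{-K}\ge1+Kt$ and $h(r)\le t\log(e/t)$ give
\[
(1+r^{-K})I(r)\ge2\log2+t\big(K\log2-4\log(e/t)\big).
\]
The last term is negative only when $t<e2^{-K/4}$. Thus $\ell^2\ge2\log2-O(K2^{-K/4})$, which proves the claim.

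\end{document}
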